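\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pv}{\mathrm{pv}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The optimal encoding for categorical distance correlation screening in non-sparse tables}
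\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The performance of categorical distance correlation depends on how the categories are encoded. In this paper, we find the best encoding for high-dimensional feature screening, together with the sharp sample size at which a relevant feature passes the Bonferroni cutoff. We consider permutation $p$-values, $S\geq n$ features, and tables of any size whose expected cell counts under independence grow faster than $\log S$. The competing encodings are all dissimilarities of negative type, and they may depend on the true table and on the observed marginal counts. The optimum weights the canonical scores of the true table by the solution of a concave program, so it is an oracle benchmark. Its sample size is within a factor of six of $\log S/(\rho_1^2+\cdots+\rho_r^2)$, where $\rho_1\geq\rho_2\geq\cdots$ are the canonical correlations and $r=\lceil\sqrt{\log S}\rceil$. Scores of dimension $r$ are thus always sufficient up to a constant factor, and a dimension of this order is sometimes necessary. We also give tables on which every encoding by Euclidean distances loses a factor of order $\sqrt{\log S}/\log\log S$.
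\end{abstract}

\section{Introduction}
Surveys and genetic studies often record far more categorical variables than subjects, and the first step of an analysis is usually to screen these variables against a response. Screening can be based on Pearson's statistic (Huang et al., 2014) or on the distance correlation of Sz\'ekely et al. (2007), as proposed by Li et al. (2012). For contingency tables, distance covariance tests were developed under one-hot encoding by Zhang (2019) and Berrett \& Samworth (2021). Zhang (2026) extended the measure to general encodings. If $X$ and $Y$ have joint probabilities $\pi_{ij}$ and marginal probabilities $p_i$ and $q_j$, then
\begin{equation}\label{dcov}
\mathrm{dCov}^2(X,Y)=\sum_{i,k=1}^{I}\sum_{j,l=1}^{J}(\pi_{ij}-p_iq_j)(\pi_{kl}-p_kq_l)\,d^X_{ik}d^Y_{jl},
\end{equation}
where $d^X_{ik}$ and $d^Y_{jl}$ are the distances between the encoded categories.

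Zhang (2026) proved sure screening for fixed encodings, bounded numbers of categories and signals bounded away from zero. Under those conditions all encodings are consistent, although they behave quite differently in the simulations of that paper. The optimal encoding was left open, as were the possible benefits of non-Euclidean distances and of data-dependent encodings such as midranks. The literature on kernel tests does not settle these questions. Berrett et al. (2021) and Kim et al. (2022) obtained minimax rates for suitably chosen kernels at a fixed level. Han \& Shen (2021) showed that a range of radial kernels have the same limiting power for high-dimensional Gaussian data. Xu et al. (2026) maximized an estimated signal-to-noise ratio over a parametrized family of kernels. To our knowledge, the best performance over all kernels has not been determined at the very small significance levels that screening requires.

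In this paper, we solve this problem for $S\geq n$ features, provided that the expected cell counts under independence grow faster than $\log S$. The numbers of categories are otherwise unrestricted. Let $\rho_1\geq\rho_2\geq\cdots$ be the canonical correlations of the table, and let
\begin{equation}\label{intro}
\cE=\max_{0\leq w_a<1}\ \frac12\Big\{n\sum_a w_a\rho_a^2+\sum_{a,b}\big[\sqrt{w_aw_b}+\log(1-\sqrt{w_aw_b})\big]\Big\}.
\end{equation}
When $\cE=O(\log S)$, we show that the smallest permutation $p$-value that an encoding of negative type can deliver is $\exp\{-\cE+o_P(\log S)\}$. Encodings that depend on the marginal counts cannot do better. The bound is attained by multiplying the $a$th canonical scores of the true table by $w_a^{1/4}$. Solving $\cE=\log S$ for $n$ then gives a sharp threshold for screening. Up to a constant factor, this threshold depends on the first $\sqrt{\log S}$ canonical correlations and on no others. The appropriate dimension of an encoding therefore depends on how many features are being screened.

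Canonical scores go back to Hirschfeld (1935) and Lancaster (1958). Comparing tests through the exponent of the $p$-value is the idea of Bahadur (1967), and our regime is close to the intermediate efficiency of Kallenberg (1983). Our main tool is a moderate deviation estimate for tables with given margins, valid under both independence and dependence. Its proof follows the exchangeable pair approach of Chatterjee (2007) and Chen et al. (2013), applied to the familiar swap moves on tables (Diaconis \& Sturmfels, 1998).

The paper is organized as follows. Section \ref{sec2} defines the optimal encoding, gives the size of its $p$-value, and applies the result to feature screening. Section \ref{sec3} works out examples, including one that separates Euclidean from non-Euclidean distances. Section \ref{sec4} discusses limitations and open questions. All proofs are in the Appendix.

\section{Methods}\label{sec2}
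\subsection{Encodings and permutation $p$-values}
Let $n_{ij}$ be the cell counts of $n$ independent observations from an $I\times J$ table $\pi$ with positive marginal probabilities. Write $\hpi_{ij}=n_{ij}/n$, and let $\hp_i$ and $\hq_j$ be the sample margins. By an \emph{encoding} we mean a pair of dissimilarity matrices $D^X$ and $D^Y$ of negative type, that is,
\begin{equation}\label{negtype}
d^X_{ik}=\|\bu_i-\bu_k\|^2,\qquad d^Y_{jl}=\|\bv_j-\bv_l\|^2
\end{equation}
for some score vectors $\bu_i$ and $\bv_j$. The encoding has \emph{rank} at most $d$ if the scores can be taken in $\mathbb{R}^d$. Unsquared Euclidean distances are of negative type (Schoenberg, 1938), so the one-hot, ordinal and semicircle encodings of Zhang (2026) are all included. So are the dissimilarities induced by positive definite kernels (Sejdinovic et al., 2013). An encoding may be any function of $n$, of the true table $\pi$ and of the sample margins. This covers frequency encoding and midranks.

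The maximum likelihood estimate (MLE) of (\ref{dcov}) replaces $\pi$ by $\hpi$. Let $P_0$ be the law of the table after a uniform permutation of the $Y$ values. The permutation $p$-value, denoted by $\pv$, is the $P_0$-probability that the MLE is at least its observed value. Distance covariance and distance correlation give the same $p$-value, because the distance variances depend only on the margins.

We use a matrix form of the MLE, for samples in which every category occurs. Put $e_{ij}=n\hp_i\hq_j$, and let $P_1$ and $P_2$ be the orthogonal projections onto the complements of the unit vectors $\sqrt{\hp}$ and $\sqrt{\hq}$. Define
\[
W_{ij}=\frac{n_{ij}-e_{ij}}{\sqrt{e_{ij}}},\qquad K=-\frac12P_1\diag(\sqrt{\hp})\,D^X\diag(\sqrt{\hp})P_1,
\]
and define $L$ from $D^Y$ in the same way. The matrices $K$ and $L$ are positive semidefinite, with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ and $\mu_1\geq\mu_2\geq\cdots$. The residual matrix $W$ lies in the space $\cH=\{A:A=P_1AP_2\}$, which carries the Frobenius inner product. Let $M=K\otimes L$ be the operator $A\mapsto KAL$ on $\cH$. Then
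\[
n\,\widehat{\mathrm{dCov}^2}(X,Y)=4T,\qquad T=\ip{W}{MW}.
\]
For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{The canonical encoding}
Let $m=\min(I,J)-1$. The singular value decomposition gives
\[
\delta_{ij}:=\frac{\pi_{ij}}{p_iq_j}-1=\sum_{a=1}^m\rho_af_a(i)g_a(j),\qquad \rho_1\geq\cdots\geq\rho_m\geq0,
\]
where the canonical scores $f_a$ and $g_a$ are centered and orthonormal under $p$ and $q$, respectively. We set $\rho_a=0$ for $a>m$. For $1\leq d\leq\infty$, let $\cE_d$ be the maximum in (\ref{intro}) with $a$ and $b$ restricted to $\{1,\dots,\min(d,m)\}$. Thus $\cE=\cE_\infty$. Given the number of features $S\geq3$, put
\[
\ell=\log S,\qquad r=\lceil\sqrt{\ell}\rceil,\qquad \Phi_d=n\sum_{a\leq\min(d,r)}\rho_a^2 .
\]
Lemma \ref{program} describes the solution of the program (proof in \ref{A1}).

\begin{Lem}\label{program}
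The program defining $\cE_d$ is strictly concave and has a unique maximizer $w_1\geq w_2\geq\cdots$. We have $w_a=0$ if $n\rho_a^2\leq\sum_bw_b$. Otherwise $w_a>0$ and
\[
n\rho_a^2=\sum_b\frac{w_b}{1-\sqrt{w_aw_b}}.
\]
Furthermore,
\begin{equation}\label{kyfan}
\frac{\Phi_d}{4}-\frac{2\ell}{5}\leq\cE_d\leq\frac{\Phi_d}{2}+\frac{\Phi_d^2}{4\ell}.
\end{equation}
\end{Lem}

The \emph{canonical encoding with $d$ axes} is (\ref{negtype}) with the scores
\[
\bu_i=\big(w_a^{1/4}f_a(i)\big)_{a\leq\min(d,m)},\qquad \bv_j=\big(w_a^{1/4}g_a(j)\big)_{a\leq\min(d,m)}.
\]
Weak axes receive weight exactly zero. The reason is the product structure of distance covariance. An encoding with $d$ axes collects signal from $d$ pairs of scores, but it collects noise from all $d^2$ pairs.

\subsection{Asymptotic size of the $p$-value}
All limits are taken as $n\to\infty$. The table, its dimensions, the encoding, $d$ and $S$ may change with $n$. Let $\nu=n\min_ip_i\min_jq_j$ be the smallest expected cell count under independence. We use the following conditions.
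\begin{itemize}
\item[(C1)] $S\geq n$.
\item[(C2)] $\nu/\log S\to\infty$.
\end{itemize}
Condition (C1) describes the high-dimensional setting. For fixed marginal distributions, (C2) reduces to the condition $\log S=o(n)$ of Zhang (2026). For balanced margins, it allows any $IJ=o(n/\log S)$.

Put $\epsilon=(\ell/\nu)^{1/4}$, which tends to zero. We call the sample margins \emph{regular} if all ratios $\hp_i/p_i$ and $\hq_j/q_j$ lie within $\epsilon$ of one. We call an event \emph{negligible} if its probability is $O(S^{-R})$ for every fixed $R$. Since $\epsilon^2\nu/\ell\to\infty$ and eventually $IJ\leq n\leq S$, Chernoff's inequality shows that irregular margins are negligible.

For a symmetric operator $N$ with $\|N\|<1$, and for $x\geq0$, define
\[
\Psi(N)=-\frac12\tr\{N+\log(\Id-N)\}=\sum_{k\geq2}\frac{\tr N^k}{2k},\qquad
\cI_M(x)=\max_{0\leq t<1/\|M\|}\Big\{\frac{tx}{2}-\Psi(tM)\Big\}.
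\]
Finally, let $\hT=P_1(\sqrt{e_{ij}}\,\delta_{ij})_{ij}P_2$ and $\tau=\ip{\hT}{M\hT}$. Lemma \ref{tails} gives the tail of the permutation distribution and the location of the observed statistic (proof in \ref{A2} and \ref{A3}).

\begin{Lem}\label{tails}
Assume (C1) and (C2), and let the encoding be rescaled so that $\|M\|+\|M\|_F/\sqrt{\ell}=1$.
\begin{itemize}
\item[(a)] Uniformly over regular margins and $0\leq x=O(\ell)$,
\[
-\log P_0(T-\tr M\geq x)=\cI_M(x)+o(\ell).
\]
\item[(b)] Suppose that $n\rho_1^2=O(\ell)$, and that $\tau=O(\ell)$ uniformly over regular margins. For each $\eta>0$ there is a $c>0$ such that, for large $n$, with probability at least $1-S^{-c}$ the margins are regular and
\[
|T-\tr M-\tau|\leq\eta\ell,\qquad |-\log\pv-\cI_M(\tau)|\leq\eta\ell .
\]
The constant $c$ depends only on $\eta$ and the implied constants.
\end{itemize}
\end{Lem}

Rescaling changes neither $\pv$ nor $\cI_M(\tau)$. It is possible whenever $M\neq0$, and if $M=0$ then $\pv=1$. Maximizing $\cI_M(\tau)$ over encodings gives our main result (proof in \ref{A4}).

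\begin{Thm}\label{main}
Assume (C1) and (C2). Let $1\leq d\leq\infty$ and suppose that $\cE_d=O(\log S)$. For each $\eta>0$ there is a $c>0$ such that the following statements hold for large $n$.
\begin{itemize}
\item[(a)] For every encoding of rank at most $d$,
\[
P(-\log\pv>\cE_d+\eta\log S)\leq S^{-c}.
\]
\item[(b)] For the canonical encoding with $d$ axes,
\[
P(-\log\pv<\cE_d-\eta\log S)\leq S^{-c}.
\]
\end{itemize}
\end{Thm}

With $d=\infty$, part (a) applies to all encodings. The canonical encoding does not use the sample margins. Hence adapting to these margins brings no first-order gain over the best fixed encoding.

\subsection{Application to high-dimensional feature screening}
Let $X^1,\dots,X^S$ be categorical features, and let $\cS_T$ be the nonempty set of indices $s$ for which $X^s$ and the response $Y$ are dependent. Each pair $(X^s,Y)$ receives its own encoding, which gives a $p$-value $\pv_s$. We select
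\[
\widehat{\cS}(\alpha)=\{s:\pv_s\leq\alpha\}.
\]
This is distance correlation screening with cutoffs calibrated to the margins and the encoding of each feature. We add a sparsity condition.
\begin{itemize}
\item[(C3)] $\log|\cS_T|=o(\log S)$.
\end{itemize}
For a dependent table, $\cE_d$ is a convex and strictly increasing function of $n\in[0,\infty)$ that vanishes at zero. Let $n^*_d$ be the solution of $\cE_d=\log S$, and put $n^*=n^*_\infty$. We write $n^*_d(s)$ for the value belonging to feature $s$. The next theorem shows that it is the sharp threshold for screening (proof in \ref{A5}).

\begin{Thm}\label{screen}
Assume (C1) and (C3), and let (C2) hold uniformly over the features. Fix $0<\eta<1$, and let $1\leq d\leq\infty$.
\begin{itemize}
\item[(a)] Suppose that $n\geq(1+\eta)n^*_d(s)$ for all $s\in\cS_T$. Then there are canonical encodings of the relevant features, each with at most $d$ axes, such that
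\[
P\Big[\widehat{\cS}\Big(\frac{1}{S\log S}\Big)=\cS_T\Big]\to1 .
\]
The encodings of the irrelevant features are arbitrary.
\item[(b)] Suppose that $n\leq(1-\eta)n^*_d(s)$ for some $s\in\cS_T$. Then $P(\pv_s\geq S^{-1+3\eta/4})\to1$ for every encoding of rank at most $d$. Suppose in addition that $Y$ and the irrelevant features are mutually independent, and that no dissimilarity matrix is zero. Then
\[
P\big[\widehat{\cS}(\alpha)=\cS_T\text{ for some }\alpha\big]\to0 .
\]
\end{itemize}
\end{Thm}

Setting $\cE_d=\ell$ in (\ref{kyfan}) gives $\ell\leq\Phi_d\leq6\ell$. The double sum in (\ref{intro}) is nonpositive, so we also have $\cE_d\leq\frac n2\sum_{a\leq d}\rho_a^2$. These two observations prove the following corollary.

\begin{Cor}\label{size}
For every dependent table, with $r=\lceil\sqrt{\log S}\rceil$,
\[
\frac{\log S}{\rho_1^2+\cdots+\rho_r^2}\leq n^*\leq n^*_r\leq\frac{6\log S}{\rho_1^2+\cdots+\rho_r^2},
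\qquad
n^*_d\geq\frac{2\log S}{\rho_1^2+\cdots+\rho_d^2}.
\]
In particular, $n^*_r\leq 6n^*$. If $\rho_1=\cdots=\rho_r$, then $n^*_d/n^*\geq r/(3d)$.
\end{Cor}

\begin{Rem}
Condition (C2) cannot simply be dropped. Take $S=n$ and a $2\times2$ table with $p_1=q_1=n^{-0.9}$ and $\pi_{11}=n^{-1.1}$. Then $n\rho_1^2\sim n^{0.6}$, so $n/n^*\to\infty$. However, the table is within $O(n^{-1.1})$ of independence in total variation, so no test can detect the dependence.
\end{Rem}

\section{Examples}\label{sec3}
We now evaluate the threshold in four settings. Statements about $p$-values assume (C1) and (C2).

\begin{itemize}
\item Setting 1 (small tables). Suppose that $IJ=o(\log S)$ and $n\chi^2=O(\log S)$, where $\chi^2=\sum_a\rho_a^2$. Take $d^X_{ik}=1/\hp_i+1/\hp_k$ for $i\neq k$, and encode $Y$ likewise. Then $M=\Id$ and $T$ is Pearson's statistic. Lemma \ref{tails} gives $-\log\pv=n\chi^2/2+o_P(\ell)$, while $\cE\leq n\chi^2/2$. This encoding is therefore optimal without any knowledge of $\pi$, in the spirit of Hoeffding (1965). Information on spacings can help to first order only when the number of cells is at least of order $\log S$.

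\item Setting 2 (equal canonical correlations). If $\rho_1=\cdots=\rho_m=\rho$, then all weights equal $n\rho^2/(m+n\rho^2)$, and
\[
\cE=\frac12\Big\{mn\rho^2-m^2\log\Big(1+\frac{n\rho^2}{m}\Big)\Big\}.
\]
Hence $n^*\sim2\log S/(m\rho^2)$ if $m^2/\log S\to0$, and $n^*\sim2\sqrt{\log S}/\rho^2$ if $m^2/\log S\to\infty$. An example is the agreement table $\pi_{ij}=(1-\rho)/I^2+\rho\,1\{i=j\}/I$, whose canonical encoding is proportional to the one-hot encoding.

\item Setting 3 (polynomial decay). Let $\rho_a=\rho a^{-\gamma}$ for $a\leq m$, with $m\geq r$ and fixed $\gamma\geq0$. By Corollary \ref{size}, $\rho^2n^*$ has order $(\log S)^{1/2+\gamma}$ for $\gamma<1/2$, order $\log S/\log\log S$ for $\gamma=1/2$, and order $\log S$ for $\gamma>1/2$.

\item Setting 4 (a dominant category). Both variables take values in $\{0,1,\dots,r+1\}$. Category $0$ has probability $1/2$, and the other categories are equally likely. For $0<\rho\leq1/2$, let
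\[
\pi_{ij}-p_iq_j=\frac{\rho}{2(r+1)}\Big(1\{i=j\}-\frac1{r+1}\Big),\qquad i,j\geq1,
\]
and let $\pi_{ij}=p_iq_j$ in the remaining cells. Then $\rho_1=\cdots=\rho_r=\rho$ and $\rho_{r+1}=0$.
\end{itemize}

In Setting 4, the whole class of unsquared Euclidean distances falls short of the optimum by an unbounded factor (proof in \ref{A6}).

\begin{Thm}\label{euclid}
In Setting 4, assume that $S\geq n$ and $(\log S)^2=o(n)$.
\begin{itemize}
\item[(a)] If $n\rho^2\geq7\sqrt{\log S}$, then a canonical encoding gives $P\{\pv\leq1/(S\log S)\}\to1$.
\item[(b)] There is a universal constant $c_0>0$ with the following property. If $n\rho^2\leq c_0\log S/\log\log S$, then $P(\pv\geq S^{-1/2})\to1$ for every encoding in which $D^X$ is a matrix of unsquared Euclidean distances, in any dimension.
\end{itemize}
\end{Thm}

\section{Discussion and conclusions}\label{sec4}
For tables satisfying (C1) and (C2), our results address three questions raised by Zhang (2026). The optimal encoding consists of weighted canonical scores, and about $\sqrt{\log S}$ axes suffice up to a constant factor. Encodings based on the marginal counts cannot improve on it to first order. Non-Euclidean dissimilarities can improve on all Euclidean distances by an unbounded factor.

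Several limitations remain. First, the canonical encoding depends on the unknown table, and the encoding of the response may vary with the feature. The result describes the most that knowledge of the spacings can achieve. In practice, one can take the smallest $p$-value over $S^{o(1)}$ candidate encodings, because the Bonferroni correction changes $-\log\pv$ by only $o(\log S)$. We have not studied encodings that are fitted to the joint counts.

Second, sparse tables are not covered. The remark after Corollary \ref{size} shows that the canonical correlations alone cannot give the answer there.

Lastly, if the number of relevant features is a positive power of $S$, exact recovery also depends on the lower tail of $T$ under the alternative. The optimal encoding for that problem is open, as is the exact optimum within the class of Euclidean distances.

\section{Appendix}
\subsection{Proof of Lemma \ref{program}}\label{A1}
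Expanding the logarithm shows that the objective in (\ref{intro}) equals
\begin{equation}\label{series}
\frac n2\sum_aw_a\rho_a^2-\sum_{k\geq2}\frac1{2k}\Big(\sum_aw_a^{k/2}\Big)^2 .
\end{equation}
Each squared sum is convex, and the one with $k=4$ is strictly convex. The objective tends to $-\infty$ when any $w_a$ tends to one. There is therefore a unique maximizer. Twice the partial derivative with respect to $w_a$ is
\[
n\rho_a^2-\sum_b\frac{w_b}{1-\sqrt{w_aw_b}},
\]
which gives the stated optimality conditions. The weights are ordered because $x\mapsto\sum_bw_b/(1-\sqrt{xw_b})$ is strictly increasing unless $w=0$.

For the lower bound in (\ref{kyfan}), take $w_a=1/2$ for $a\leq r$ and $w_a=0$ otherwise. The objective is then at least $\Phi_d/4-r^2(\log2-1/2)/2$, and $r^2\leq4\ell$. For the upper bound, let $z=\sum_aw_a$. Since $n\rho_a^2\leq\Phi_d/r$ for $r<a\leq d$, we have
\begin{equation}\label{linear}
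n\sum_aw_a\rho_a^2\leq\Phi_d(1+z/r).
\end{equation}
Keeping only $k=2$ in (\ref{series}) bounds the objective by $\Phi_d(1+z/r)/2-z^2/4$. This is at most $\Phi_d/2+\Phi_d^2/(4r^2)$.

\subsection{A Gaussian approximation given the margins}\label{A2}
Assume (C1) and (C2). We argue along an arbitrary sequence of margins and encodings, which makes the estimates uniform. Let $\PP$, with expectation $\E$, denote one of two laws. The first is the permutation law $P_0$, and in this case we replace $\delta$, $\rho_1$ and $\hT$ by zero throughout this subsection. The second is the conditional law under $\pi$ given the margins, and in this case we assume $n\rho_1^2=O(\ell)$. In both cases
\[
|\delta_{ij}|\leq\rho_1/\sqrt{p_iq_j}=O(\epsilon^2).
\]

Let $\Omega$ be the event that $|n_{ij}/e_{ij}-1|\leq\epsilon$ for all cells. For regular margins, $\Omega^c$ is negligible under $P_0$, because Chernoff's bounds hold for hypergeometric counts (Hoeffding, 1963). In the second case, the binomial bounds show that all ratios $n_{ij}/(np_iq_j)$ are within $\epsilon/4$ of one outside a negligible event. Thus $\Omega^c$ is negligible unconditionally. By Markov's inequality, it is also conditionally negligible once we discard a negligible set of margins. We assume from now on that the margins are regular and have not been discarded.

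Put $V=W-\hT$. A \emph{moderate form} is a function
\[
H(V)=\tfrac12\{\ip{V}{NV}-\tr N\}+\ip{B}{V},
\]
where $N$ is a real multiple of $M$, $B\in\cH$, $\|N\|=O(1)$ and $\|N\|_F^2+\|B\|_F^2=O(\ell)$. If $\|N\|<1$ and $V$ were standard Gaussian on $\cH$, the logarithm of the mean of $e^H$ would be
\[
\psi(H)=\Psi(N)+\tfrac12\ip{B}{(\Id-N)^{-1}B}.
\]
The Gaussian law tilted by $e^H$ has covariance $(\Id-N)^{-1}$ and mean $(\Id-N)^{-1}B$.

\begin{Lem}\label{laplace}
Let $H$ be a moderate form with $\|N\|\leq1-\eta$ for a fixed $\eta>0$. The following statements hold for every sufficiently large constant $R$.
\begin{itemize}
\item[(a)] $\log\E\exp\{\min(H,R\ell)\}=\psi(H)+o(\ell)$.
\item[(b)] Let $\widetilde{\PP}$ be the law proportional to $\exp\{\min(H,R\ell)\}\,d\PP$. Let $U$ be another moderate form, and let $\overline U$ be its mean under the Gaussian law tilted by $e^H$. For each $\zeta>0$, we have $\widetilde{\PP}(|U-\overline U|>\zeta\ell)\leq S^{-c}$ for large $n$. Here $c>0$ depends only on $\eta$, $\zeta$ and the implied constants.
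\end{itemize}
\end{Lem}

\begin{proof}
\emph{Step 1: a reversible chain.} Fix the labels $x_1,\dots,x_n$. The arrangement $y_1,\dots,y_n$ of the $Y$ labels has probability proportional to $\prod_g\omega_{x_gy_g}$, where $\omega_{ij}=1+\delta_{ij}$. For a function $F$ of the arrangement, let $F^{gh}$ be its value after $y_g$ and $y_h$ are swapped. Put $\kappa_{gh}=\omega_{x_gy_h}\omega_{x_hy_g}$ and
\[
\cL F=\frac1{2n}\sum_{g,h}\kappa_{gh}(F^{gh}-F),\qquad
\Gamma(F,G)=\frac1{4n}\sum_{g,h}\kappa_{gh}(F^{gh}-F)(G^{gh}-G).
\]
The probability of an arrangement multiplied by $\kappa_{gh}$ is unchanged by the swap. Therefore
\begin{equation}\label{stein}
\E(-F\,\cL G)=\E\,\Gamma(F,G).
\end{equation}

Let $\ba_i$ be the $i$th column of $P_1$ divided by $\sqrt{\hp_i}$, and define $\bb_j$ from $P_2$ likewise. Then $\sum_i\hp_i\ba_i=0$, $\sum_i\hp_i\ba_i\ba_i^{T}=P_1$, and
\[
W=n^{-1/2}\sum_g\ba_{x_g}\bb_{y_g}^T,\qquad
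\xi_{gh}:=W^{gh}-W=-n^{-1/2}(\ba_{x_g}-\ba_{x_h})(\bb_{y_g}-\bb_{y_h})^T .
\]
The matrix $\xi_{gh}$ has at most four nonzero entries, of the form $\pm e_z^{-1/2}$ in a cell $z$. In particular $\|\xi_{gh}\|_F=O(\nu^{-1/2})$. Let $(i,j)$ and $(k,l)$ denote the cells of observations $g$ and $h$. An average $n^{-2}\sum_{g,h}\kappa_{gh}(\cdot)$ is then a sum over $(i,j,k,l)$ with weights
\[
\varpi_{ijkl}=\hpi_{ij}\hpi_{kl}\omega_{il}\omega_{kj}.
\]

\emph{Step 2: four estimates on $\Omega$.} For an operator $N$ on $\cH$, viewed as a matrix indexed by cells, let $A_N$ be the $I\times J$ matrix with entries $N_{zz}/\sqrt{e_z}$. Then $\|A_N\|_F=O(\|N\|_F/\sqrt\nu)$. We claim that on $\Omega$,
\begin{align}
\frac1{4n}\sum_{g,h}\kappa_{gh}\ip{A}{\xi_{gh}}^2&=\{1+O(\epsilon)\}\|A\|_F^2,\label{e1}\\
\frac1{4n}\sum_{g,h}\kappa_{gh}\ip{\xi_{gh}}{N\xi_{gh}}^2&=O(\|N\|_F^2/\nu),\label{e2}\\
\|\cL W+V\|_F&=O(\epsilon\sqrt\ell),\label{e3}\\
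\frac1{4n}\sum_{g,h}\kappa_{gh}\ip{\xi_{gh}}{N\xi_{gh}}&=\tr N+\tfrac12\ip{A_N}{V}+O(\epsilon^2\|N\|_F).\label{e4}
\end{align}
Here $A\in\cH$ is arbitrary. The operator $N$ is any symmetric operator in (\ref{e2}), and it is a multiple of a power of $M$ in (\ref{e4}).

For (\ref{e1}), note that $\varpi_{ijkl}=\{1+O(\epsilon)\}\hp_i\hq_j\hp_k\hq_l$. With these product weights, the left side is exactly $\|A\|_F^2$.

For (\ref{e2}), write $\ip{\xi_{gh}}{N\xi_{gh}}$ as a sum of sixteen terms $\pm N_{zz'}/\sqrt{e_ze_{z'}}$. In each term, a given first cell $z$ occurs for a fraction at most $2e_z/n$ of the pairs $(g,h)$. Bounding $N_{zz'}^2$ by the sum of squares in row $z$, and using $e_{z'}\geq\nu/2$, gives the claim.

For the other two estimates we use the defining property of $\rho_1$,
\begin{equation}\label{maxcor}
\Big|\sum_{i,j}p_iq_j\delta_{ij}f(i)g(j)\Big|\leq\rho_1\,\mathrm{sd}_p(f)\,\mathrm{sd}_q(g).
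\end{equation}
Let $A\in\cH$ and $\alpha_{ij}=\ba_i^TA\bb_j=A_{ij}/\sqrt{\hp_i\hq_j}$. By the symmetry between $g$ and $h$,
\[
\cL\ip{A}{W}=\sqrt n\sum_{i,j,k,l}\varpi_{ijkl}(\alpha_{il}-\alpha_{ij}).
\]
The functions $k\mapsto\hpi_{kl}/(p_k\hq_l)$ and $j\mapsto\hpi_{ij}/(\hp_iq_j)$ equal $1+O(\epsilon)$. Hence (\ref{maxcor}) gives
\[
\sum_{j,k}\varpi_{ijkl}=\hp_i\hq_l\omega_{il}\{1+O(\rho_1\epsilon^2)\},
\]
and the part containing $\alpha_{il}$ equals $\ip{A}{\hT}+O(\sqrt n\rho_1\epsilon^2\|A\|_F)$. Next,
\[
\sum_{k,l}\varpi_{ijkl}=\hpi_{ij}\Big\{1+\sum_l\hq_l\delta_{il}+\sum_k\hp_k\delta_{kj}+\sum_{k,l}\hpi_{kl}\delta_{il}\delta_{kj}\Big\}.
\]
By (\ref{maxcor}), each of the first two sums has norm at most $\rho_1\epsilon$ in $L^2(p\otimes q)$. The third applies a tensor product of two operators of norm $\rho_1$ to the bounded function $\hpi_{kl}/(p_kq_l)$. Its norm is thus $O(\rho_1^2)=O(\rho_1\epsilon)$. The part containing $\alpha_{ij}$ therefore equals $\ip{A}{W}+O(\sqrt n\rho_1\epsilon\|A\|_F)$. Since $\sqrt n\rho_1=O(\sqrt\ell)$, this proves (\ref{e3}).

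For (\ref{e4}), write $N=K'\otimes L'$ with symmetric $K'=P_1K'P_1$ and $L'=P_2L'P_2$. Put $\Delta_{ik}=(\ba_i-\ba_k)^TK'(\ba_i-\ba_k)$, and define $\Delta'_{jl}$ from $L'$ likewise. The left side of (\ref{e4}) is $\frac14\sum\varpi_{ijkl}\Delta_{ik}\Delta'_{jl}$. Since $\ba_i^TK'\ba_k=K'_{ik}/\sqrt{\hp_i\hp_k}$, the norm of $\Delta$ in $L^2(p\otimes p)$ is $O(\|K'\|_F/\sqrt{\min_ip_i})$, and similarly for $\Delta'$.

Apply (\ref{maxcor}) in $(i,l)$ with $(j,k)$ fixed, followed by the Cauchy--Schwarz inequality. This shows that replacing $\omega_{il}$ by one changes the sum by
\[
O(\rho_1\sqrt{n/\nu}\,\|N\|_F)=O(\epsilon^2\|N\|_F).
\]
The same holds for $\omega_{kj}$. Expanding the remaining sum and using the centering of $\ba_i$ and $\bb_j$, we obtain
\[
\frac14\sum_{i,j,k,l}\hpi_{ij}\hpi_{kl}\Delta_{ik}\Delta'_{jl}=\tr N+\frac12\ip{A_N}{W}+\frac1n\ip{W}{NW}.
\]
On $\Omega$ we have $\|W\|_F^2\leq\epsilon^2n$. The matrix $A_N$ has rank at most one, so
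\[
|\ip{A_N}{\hT}|\leq\|A_N\|_F\|\hT\|=O(\epsilon^2\|N\|_F),
\]
where we used $\|\hT\|\leq(1+\epsilon)\sqrt n\rho_1$. This proves (\ref{e4}).

\emph{Step 3: rough tail bounds.} All quadratic functions of $V$ used below are bounded by a fixed power of $n$, and so are their images under $\cL$ and $\Gamma$. By (C1), a negligible event thus contributes $O(S^{-R'})$ to the expectations below for every $R'$, even after multiplication by $e^{O(\ell)}$.

Let $U=\ip{A}{V}^2$ with $\|A\|_F\leq1$, where we may assume $A\in\cH$. By (\ref{e1})--(\ref{e3}), there is a constant $C$ such that, outside a negligible event,
\begin{equation}\label{drift}
-\cL U\geq U-C\ell,\qquad \Gamma(U,U)\leq C(U+\ell).
\end{equation}
Let $F=\exp\{s\min(U,R\ell)\}$, with $s=1/(4C)$ and $R$ fixed. A swap changes $\sqrt U$ by $O(\nu^{-1/2})$, so it changes $\min(U,R\ell)$ by $o(1)$. Hence $|F^{gh}-F|\leq2sF|U^{gh}-U|$. Equation (\ref{stein}) with $G=U$ now gives
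\[
\E\{F(U-C'\ell)\}\leq o(1),\qquad C'=2C+1.
\]
The integrand is always at least $-C'\ell e^{sC'\ell}$. If $R\geq C'+1$, it is at least $\ell e^{sR\ell}$ on $\{U\geq R\ell\}$. For large $n$ we conclude that
\[
\PP(U\geq R\ell)\leq(C'+1)e^{-s(R-C')\ell}.
\]
Since $R$ is arbitrary, the event $\{U>\ell/\sqrt\epsilon\}$ is negligible.

It follows that $\ip{A_{N'}}{V}=o(\ell)$ outside a negligible event whenever $\|N'\|_F^2=O(\ell)$. Apply this to $N'=N^2$, where $N$ is the operator of $H$. Together with (\ref{e1})--(\ref{e4}), it shows that (\ref{drift}) also holds for $U=\|NV\|_F^2$. By the same argument, $\{\|NV\|_F^2>\ell/\sqrt\epsilon\}$ is negligible.

\emph{Step 4: proof of (a).} Let $\chi(x)=x$ for $x\leq R\ell$. Let $\chi'$ decrease linearly to zero on $[R\ell,R\ell+1]$ and vanish afterwards. For $0\leq t\leq t_0=1+\eta/2$, put
\[
F_t=e^{t\chi(H)},\qquad Q=(\Id-tN)^{-1},\qquad V_t=tQB .
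\]
The operator $Q$ is positive definite and has bounded norm. Let $G$ be the quadratic function with $G(0)=0$ and
\[
\nabla G(V)=\tfrac12Q\{\nabla H(V)+\nabla H(V_t)\}.
\]
Its Hessian is $N'=\frac12QN=\frac12\sum_{k\geq1}t^{k-1}N^k$. The Frobenius norms of these terms sum to $O(\sqrt\ell)$, so (\ref{e4}) extends to $N'$ with error $O(\epsilon^2\sqrt\ell)$.

Outside a negligible event, Step 3 gives $\|\nabla G\|_F^2+\|\nabla H\|_F^2=O(\ell/\sqrt\epsilon)$, and hence $|H^{gh}-H|=O(\epsilon)$ for every swap. By (\ref{e1})--(\ref{e4}), outside a negligible event we then have
\[
-\cL G=\ip{\nabla G}{V}-\tr N'+o(\ell),\qquad
\Gamma(F_t,G)=F_t\{t\chi'(H)\ip{\nabla G}{\nabla H}+o(\ell)\}.
\]
Since $V-t\nabla H(V)=Q^{-1}(V-V_t)$, our choice of $G$ gives the exact identity
\[
\ip{\nabla G}{V-t\nabla H}-\tr N'=H(V)-H(V_t)-\tfrac12\tr(QN)=H(V)-\overline H_t .
\]
Here $\overline H_t=\frac{d}{dt}\psi(tH)=O(\ell)$ is the mean of $H$ under the Gaussian law tilted by $e^{tH}$. Substitution into (\ref{stein}) yields, uniformly in $t$ and for every fixed $R'$,
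\begin{equation}\label{key}
\E\Big[F_t\big\{H-\overline H_t+t(1-\chi'(H))\ip{\nabla G}{\nabla H}\big\}\Big]=o(\ell)\,\E F_t+O(S^{-R'}).
\end{equation}

In the rest of this step, the constants $C$ do not depend on $R$. At $t=0$, (\ref{key}) gives $\E H=o(\ell)$. As $|H|\leq n^C$, we get $\PP(H\geq-\ell)\geq n^{-C}$, and so $\E F_t\geq e^{-C\ell}$. Let $\PP_t$ be the law proportional to $F_t\,d\PP$, with expectation $\E_t$. Completing the square shows that $\ip{\nabla G}{\nabla H}\geq-C\ell$. Thus (\ref{key}) implies
\[
\frac{d}{dt}\log\E F_t=\E_t\chi(H)\leq\E_tH\leq C\ell .
\]
In particular $\E F_{t_0}\leq e^{C\ell}$. For $t\leq1$, it follows that
\[
\PP_t(H>R\ell)\leq e^{-(t_0-t)R\ell}\,\frac{\E F_{t_0}}{\E F_t}\leq e^{(C-\eta R/2)\ell}.
\]
For large $R$, this outweighs the polynomial bounds on $H$ and $\ip{\nabla G}{\nabla H}$. Equation (\ref{key}) then gives $\E_t\chi(H)=\overline H_t+o(\ell)$ uniformly on $[0,1]$. Integrating in $t$ and using $|\chi(H)-\min(H,R\ell)|\leq1$ proves (a).

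\emph{Step 5: proof of (b).} For small fixed $s>0$, part (a) applies to $H+sU$, and
\[
\psi(H+sU)=\psi(H)+s\overline U+O(s^2\ell).
\]
On the event $\{U>\overline U+\zeta\ell\}$, for a large constant $R'$ we have
\[
\min(H,R\ell)\leq\min(H+sU,R'\ell)-s(\overline U+\zeta\ell).
\]
The $\widetilde\PP$-probability of this event is therefore at most $\exp\{-s\zeta\ell+O(s^2\ell)+o(\ell)\}$. Choose $s$ small enough, and repeat the argument for $-U$.
\end{proof}

\subsection{Proof of Lemma \ref{tails}}\label{A3}
Let $t^*(x)$ be the maximizer in the definition of $\cI_M(x)$. Under our normalization, either $\|M\|\geq1/2$ or $\|M\|_F^2\geq\ell/4$. Since $\Psi(tM)\geq t^2\|M\|_F^2/4$, we have $t^*(x)\leq\max(2,8x/\ell)$. Consequently, on any range $0\leq x=O(\ell)$, the function $\cI_M$ is increasing and has a bounded Lipschitz constant. Fix $0<\eta<1/2$.

For the upper bound on the tail in (a), take $t=(1-\eta)t^*(x)$ and $H=t(T-\tr M)/2$. Lemma \ref{laplace}(a), Markov's inequality and concavity in $t$ give
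\[
-\log P_0(T-\tr M\geq x)\geq\frac{tx}2-\Psi(tM)-o(\ell)\geq(1-\eta)\cI_M(x)-o(\ell).
\]

For the lower bound, the largest eigenvalue needs separate treatment, as it does for Gaussian quadratic forms (Bercu et al., 1997). Put
\[
x'=x+\eta\ell,\qquad t=\min\Big\{t^*(x'),\frac{1-\eta}{\|M\|}\Big\},\qquad x_t=\tr\{M(\Id-tM)^{-1}\}-\tr M .
\]
Then $0\leq x_t\leq x'$. Define $\beta^2=(x'-x_t)/\|M\|$. If $t=t^*(x')$, then $\beta=0$. Otherwise $t\|M\|=1-\eta$ and $\beta^2\leq2tx'=O(\ell)$, with a constant that does not depend on $\eta$.

Let $A$ be a unit eigenvector for the largest eigenvalue of $M$, and take
\[
H=\frac t2(T-\tr M)+\eta\beta\ip{A}{W}.
\]
The Gaussian law tilted by $e^H$ has mean $\beta A$. Under this law, $T-\tr M$ has mean $x'$, and $H$ has mean $\overline H=tx'/2+\eta\beta^2$. Also, $\psi(H)=\Psi(tM)+\eta\beta^2/2$. By Lemma \ref{laplace}(b), the event
\[
\{T-\tr M\geq x,\ H\leq\overline H+\eta\ell\}
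\]
has $\widetilde\PP$-probability tending to one. Changing the measure back and using Lemma \ref{laplace}(a), we obtain
\[
-\log P_0(T-\tr M\geq x)\leq\overline H+\eta\ell-\psi(H)+o(\ell)\leq\cI_M(x)+O(\eta\ell)+o(\ell).
\]
Since $\eta$ is arbitrary, (a) follows.

For (b), write
\[
T-\tr M-\tau=\ip{V}{MV}-\tr M+2\ip{M\hT}{V}.
\]
This is a moderate form with standard Gaussian mean zero, because $\|M\hT\|_F^2\leq\|M\|\tau=O(\ell)$. Lemma \ref{laplace}(b) with $H=0$ gives the first inequality conditionally on the margins, and the excluded margins are negligible. The second inequality follows from the first with a smaller $\eta$, together with (a), the Lipschitz property and the monotonicity of the tail. If $T<\tr M$, we use (a) at $x=0$.

\subsection{Proof of Theorem \ref{main}}\label{A4}
We use the following consequence of the inequality of Horn (1950). If $s_a(\cdot)$ denotes the $a$th largest singular value, then
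\begin{equation}\label{horn}
\|A_1\cdots A_k\|_F^2\leq\sum_as_a(A_1)^2\cdots s_a(A_k)^2 .
\end{equation}
Let $\Theta=(\sqrt{np_iq_j}\,\delta_{ij})_{ij}$, whose singular values are $\sqrt n\rho_a$. With $D_1=\diag(\sqrt{\hp_i/p_i})$ and $D_2=\diag(\sqrt{\hq_j/q_j})$, we have $\hT=P_1D_1\Theta D_2P_2$. We may assume that the margins are regular. By (\ref{kyfan}), $n\rho_1^2\leq\Phi_d=O(\ell)$.

Consider an encoding of rank at most $d$, rescaled as in Lemma \ref{tails}. By (\ref{horn}),
\begin{equation}\label{tau}
\tau=\|K^{1/2}\hT L^{1/2}\|_F^2\leq(1+\epsilon)^2\tau_0,\qquad \tau_0=n\sum_{a\leq d}\lambda_a\mu_a\rho_a^2 .
\end{equation}
Split the last sum at $a=r$ and use $\sum_a\lambda_a\mu_a\leq\|M\|_F$. This gives
\[
\tau_0\leq\Phi_d(\|M\|+\|M\|_F/r)\leq\Phi_d .
\]
Thus Lemma \ref{tails}(b) applies to every such encoding. It remains to compare $\cI_M(\tau)$ with $\cE_d$.

For $0\leq t<1/\|M\|$, put $w_a=t\lambda_a\mu_a$ for $a\leq\min(d,m)$. By the Cauchy--Schwarz inequality,
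\[
\tr\{(tM)^k\}=t^k\sum_a\lambda_a^k\sum_b\mu_b^k\geq\Big(\sum_aw_a^{k/2}\Big)^2 .
\]
Comparison with (\ref{series}) gives $t\tau_0/2-\Psi(tM)\leq\cE_d$. By the Lipschitz property,
\[
\cI_M(\tau)\leq\cI_M(\tau_0)+o(\ell)\leq\cE_d+o(\ell),
\]
which proves (a).

For (b), we may assume $\rho_1>0$. Let $w$ be the maximizer of Lemma \ref{program}, and use the canonical encoding without rescaling. Put $\tau^*=n\sum_aw_a\rho_a^2$ and $z=\sum_aw_a$. Since $\cE_d\geq0$, (\ref{series}) and (\ref{linear}) give $z^2/2\leq\tau^*\leq\Phi_d(1+z/r)$. Hence $\tau^*=O(\ell)$.

The nonzero eigenvalues of $K$ are those of the sample covariance matrix of the scores. In the positive semidefinite order, this matrix is at most
\[
\sum_i\hp_i\bu_i\bu_i^T\preceq(1+\epsilon)\diag(\sqrt{w_a}).
\]
Therefore $\lambda_a\leq(1+\epsilon)\sqrt{w_a}$, and likewise for $\mu_a$. Let $F$ and $G$ be the matrices with entries $\sqrt{p_i}\,w_a^{1/4}f_a(i)$ and $\sqrt{q_j}\,w_a^{1/4}g_a(j)$. Both have singular values $w_a^{1/4}$, and
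\[
\tau=\|F^T(D_1P_1D_1)\,\Theta\,(D_2P_2D_2)G\|_F^2,\qquad \tau^*=\|F^T\Theta G\|_F^2 .
\]
The two matrices in parentheses differ by $O(\epsilon)$ in operator norm from the projections orthogonal to $\sqrt p$ and $\sqrt q$. These projections leave $\Theta$ unchanged. By (\ref{horn}), each resulting error term has Frobenius norm $O(\epsilon\sqrt{\tau^*})$. Hence $\tau=\{1+O(\epsilon)\}\tau^*$. Taking $t=(1+\epsilon)^{-2}$, we conclude that
\[
\cI_M(\tau)\geq\frac{t\tau}2-\sum_{k\geq2}\frac1{2k}\Big(\sum_aw_a^{k/2}\Big)^2=\cE_d-o(\ell).
\]
This proves (b).

\subsection{Proof of Theorem \ref{screen}}\label{A5}
For (a), permutation $p$-values are valid conditionally on the margins. The probability of selecting any irrelevant feature is therefore at most $1/\log S$. By (C3), it suffices to show that each relevant feature is missed with probability at most $S^{-c}$, for a common $c>0$. Convexity in $n$ gives $\cE_d\geq(1+\eta)\ell$ for each such feature. We distinguish two cases.

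Suppose first that $n\rho_1^2\leq16\ell$. Let $d'\leq d$ be the smallest integer with $\cE_{d'}\geq(1+\eta)\ell$. Adding one axis increases the maximum in (\ref{intro}) by at most $n\rho_1^2/2$, so $\cE_{d'}\leq10\ell$. Theorem \ref{main}(b), with $d'$ axes and $\eta/2$ in place of $\eta$, gives the required bound. It is uniform over these features because the implied constants are.

Suppose next that $n\rho_1^2>16\ell$, and use one axis. After rescaling, the scores are $f_1$ and $g_1$, and $T$ is $n$ times their squared sample covariance. The variables $f_1(X)$, $g_1(Y)$ and their product are bounded in absolute value by $b=\sqrt{n/\nu}$. The product has mean $\rho_1$. By (\ref{maxcor}), its second moment is at most $1+\rho_1b$. Moreover, for large $n$,
\[
\frac{n\rho_1^2}{1+\rho_1b}\geq\frac12\min\Big\{n\rho_1^2,\sqrt{n\rho_1^2\nu}\Big\}\geq\ell,\qquad b\sqrt{\ell/n}\leq1 .
\]
By Bernstein's inequality, the following holds with probability at least $1-S^{-c}$: the sample mean of the product is at least $3\rho_1/4$, and the sample means of both scores are at most $\sqrt{\ell/n}$ in absolute value. On this event $T\geq n\rho_1^2/4>4\ell$. For regular margins, $M$ has a single nonzero eigenvalue, which is at most $(1+\epsilon)^2$. Hence $T/\|M\|-1\geq3\ell$ for large $n$, and Lemma \ref{tails}(a) gives
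\[
-\log\pv\geq\tfrac12\{3\ell-\log(1+3\ell)\}-o(\ell).
\]
This completes the proof of (a).

For (b), convexity gives $\cE_d\leq(1-\eta)\ell$ for feature $s$. The first assertion follows from Theorem \ref{main}(a).

For the second assertion, condition on the responses and on the margins of the irrelevant features. These margins are all regular with probability tending to one. The tables of the irrelevant features are then independent and follow their permutation laws. For each of them, rescale $M$ as in Lemma \ref{tails} and choose $x$ with $\cI_M(x)=(1-\eta/2)\ell$. We have $x=O(\ell)$, since
\[
\cI_M(x)\geq x/4-\Psi(M/2)\geq x/4-\ell .
\]
By Lemma \ref{tails}(a), the event $\{T-\tr M\geq x\}$ has conditional probability $S^{-1+\eta/2+o(1)}$. On this event, the $p$-value is at most that probability. There are at least $S/2$ irrelevant features, so with probability tending to one, one of them has a $p$-value below $S^{-1+3\eta/4}$. Any cutoff that retains feature $s$ then retains an irrelevant feature as well.

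\subsection{Proof of Theorem \ref{euclid}}\label{A6}
Here $\nu=n/\{4(r+1)^2\}$, so (C2) holds. Corollary \ref{size} gives $n^*\leq6\sqrt\ell/\rho^2$. Part (a) therefore follows from Theorem \ref{screen}(a), applied with one relevant feature.

For (b), let $d^X_{ik}=\|\mathbf z_i-\mathbf z_k\|$ and assume regular margins. Translate and relabel the points so that $\mathbf z_0=0$ and $\|\mathbf z_1\|\geq\cdots\geq\|\mathbf z_{r+1}\|$. Then $K=P_1K_0P_1$, where the positive semidefinite matrix $K_0$ has entries $\sqrt{\hp_i\hp_k}\,\gamma_{ik}$, with
\[
\gamma_{ik}=\tfrac12\big(\|\mathbf z_i\|+\|\mathbf z_k\|-\|\mathbf z_i-\mathbf z_k\|\big).
\]
Every vector $v$ in the range of $K_0$ has $v_0=0$, and hence $\|P_1v\|^2\geq\hp_0\|v\|^2$. It follows that $\|K\|\geq\hp_0\|K_0\|$.

Fix $h\geq1$ with $\mathbf z_h\neq0$. By the triangle inequality, moving a point radially towards the origin does not increase $\gamma_{ik}$. Move $\mathbf z_1,\dots,\mathbf z_h$ in this way onto the sphere of radius $\|\mathbf z_h\|$. Two independent, identically distributed unit vectors have mean distance at most $\sqrt2$. The $\hp$-weighted average of $\gamma_{ik}$ over $1\leq i,k\leq h$ is therefore at least $(1-1/\sqrt2)\|\mathbf z_h\|$. Testing $K_0$ on the vector with entries $\sqrt{\hp_i}\,1\{1\leq i\leq h\}$ gives
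\[
\|K_0\|\geq(1-1/\sqrt2)(\hp_1+\cdots+\hp_h)\|\mathbf z_h\| .
\]
Thus $\hp_h\|\mathbf z_h\|\leq C\|K\|/h$ for a universal constant $C$. Summing over $h$, we obtain
\[
\tr K\leq\tr K_0=\sum_h\hp_h\|\mathbf z_h\|\leq C\{1+\log(r+1)\}\|K\| .
\]
Inequality (\ref{tau}) holds for any table with regular margins. For large $n$ and a universal constant $C'$, it gives
\[
\tau\leq(1+\epsilon)^2n\rho^2\|L\|\tr K\leq C'c_0\ell\,\|M\| .
\]
Lemma \ref{tails}(b) therefore applies after rescaling, and $\cI_M(\tau)\leq\tau/(2\|M\|)\leq C'c_0\ell/2$. Taking $c_0=1/(2C')$ and $\eta=1/4$ completes the proof.

\end{document}
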